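\documentclass[a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cK}{\mathcal K}
\newcommand{\cT}{\mathcal T}
\newcommand{\cE}{\mathcal E}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\fc}{\mathfrak c}
\newcommand{\fa}{\mathfrak a}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\begin{document}
\title[A Calculable Estimator Outperforming Skorokhod Least Squares]{On a Calculable Drift Estimator That Outperforms Skorokhod Least Squares in Fractional SDE}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
Least squares estimators of the drift in $dX_t=b_0(X_t)dt+\sigma dB_t$, where $B$ is a fractional Brownian motion of Hurst index $H$, involve Skorokhod integrals that cannot be calculated from the data. A fixed point equation has been proposed to approximate them over short horizons. For $H>1/2$, we prove that this equation is monotone, path by path, after discounting in time if the drift may increase. This gives a calculable estimator for every horizon. In a well-specified model, it is at least as close to $b_0$ as the Skorokhod estimator \emph{on every sample}. For periodic drifts the gain is polynomial: the fixed point attains the minimax rate and the Skorokhod estimator does not. For $H\in(1/3,1/2)$, no calculable estimator dominates Skorokhod least squares, even up to a constant factor.
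\end{abstract}
\maketitle
\tableofcontents

\section{Introduction}
Let $X^1,\dots,X^N$ be independent copies of the solution $X$ of
\begin{equation}\label{sde}
X_t=X_0+\int_0^tb_0(X_s)ds+\sigma B_t\ ;\quad t\in[0,T].
\end{equation}
Here $B$ is a fractional Brownian motion of Hurst index $H$, with $H\in(1/2,1)$ unless stated otherwise, and $X_0$ is independent of $B$. The parameters $H$ and $\sigma>0$ are known. The unknown drift $b_0\in C^1(\R)$ has a bounded derivative.

Least squares estimators of $b_0$ are built on Skorokhod's integral, because it is centered and Young's integral is not. For one long path, see Hu and Nualart \cite{HN10} and Hu et al. \cite{HNZ19} on parametric models, and Comte and Marie \cite{CM19} on a nonparametric analogue. For many paths, see Comte and Marie \cite{CM21} and Amorino et al. \cite{AOS}. Unlike likelihood based estimators (see Tudor and Viens \cite{TV07}), these objects are not statistics: to evaluate a Skorokhod integral from a path, one needs $b_0$.

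Marie proposed to replace $b_0$ by the estimator itself and to solve the resulting fixed point equation. This is done for a scalar parameter in \cite{M1}, and for a projection estimator in \cite{M2}, which is our starting point. Amorino et al. \cite{ACM} extend the parametric method to rough and multiplicative noise. These works obtain the fixed point by a contraction argument, which requires a short horizon, and regard it as an approximation of the Skorokhod estimator. The calculable nonparametric estimators of \cite{M2} and \cite{AOS} even require $T\to0$, and the risk bound stated in \cite{M2} is never smaller than $N^{-(2H-1)/(4H)}$. We show that the fixed point is in fact better than the object it was designed to approximate.

Fix $\kappa\ge0$, and set $w_t:=e^{-\kappa t}$ and
\[
\langle u,v\rangle_N:=\frac1N\sum_{i=1}^N\int_0^Tw_tu(X_t^i)v(X_t^i)dt.
\]
Let $\cS$ be a finite-dimensional space of $C^1$ functions with bounded derivative, on which $\|.\|_N$ is a norm. This holds almost surely for analytic bases, such as the trigonometric and Hermite ones. The Skorokhod least squares estimator, or \emph{auxiliary estimator}, is the element $\widehat b$ of $\cS$ such that
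\[
\langle\widehat b,\varphi\rangle_N=\frac1N\sum_{i=1}^N\int_0^Tw_t\varphi(X_t^i)\delta X_t^i\ ;\quad\forall\varphi\in\cS.
\]
For a continuous path $x$ and $a,\varphi\in C^1(\R)$, put $\fa:=\sigma^2H(2H-1)$,
\[
J^a_{s,t}:=\exp\Big(\int_s^ta'(x_u)du\Big),\qquad
\cT_x(a,\varphi):=\fa\int_0^T\!\!\int_0^tw_t\varphi'(x_t)J^a_{s,t}(t-s)^{2H-2}dsdt.
\]
Then $\widehat b=\Phi(b_0)$, where the calculable map $\Phi:C^1(\R)\to\cS$ is defined by
\[
\langle\Phi(a),\varphi\rangle_N=\frac1N\sum_{i=1}^N\Big[\int_0^Tw_t\varphi(X^i_t)dX^i_t-\cT_{X^i}(a,\varphi)\Big]\ ;\quad\forall\varphi\in\cS.
\]
For $\kappa=0$, this is the map of \cite{M2}, except that we normalize by the empirical Gram matrix, as in \cite{CM21,M1}, and not by the unknown occupation density. The \emph{fixed point estimator} is the solution of
\begin{equation}\label{fp}
\widetilde b={\rm p}_{\cK}(\Phi(\widetilde b)),
\end{equation}
where ${\rm p}_{\cK}$ is the $\|.\|_N$-projection onto a convex set $\cK\subset\cS$ of uniformly Lipschitz drifts. For nonincreasing drifts one may take $\kappa=0$. In general, $\kappa$ equal to the Lipschitz constant is enough. There are three results.
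\begin{enumerate}
\item For every $N$, every $T$ and every sample, Equation (\ref{fp}) has a unique solution, which a damped iteration computes. If $b_0\in\cK$, then
\begin{equation}\label{pyth}
\|\widetilde b-b_0\|_N^2+\|\widetilde b-\widehat b\|_N^2\le\|\widehat b-b_0\|_N^2.
\end{equation}
Otherwise, an approximation term is added (Theorem \ref{thmA}).
\item For periodic drifts of Sobolev regularity $\beta>3/2$, the trigonometric basis and any fixed $T$, the worst-case quadratic risks satisfy
\[
\sup_{b_0}\E\|\widetilde b-b_0\|^2\lesssim N^{-\frac{2\beta}{2\beta-1+1/H}}
\quad\text{and}\quad
\sup_{b_0}\E\|\widehat b-b_0\|^2\gtrsim N^{-\frac{2\beta}{2\beta+3-1/H}}.
\]
The first bound holds for a suitable $\dim\cS$ and is minimax (Theorem \ref{thmB}). The second holds for every $\dim\cS$ (Theorem \ref{thmO}). For $H=3/4$ and $\beta=2$, the two rates are $N^{-12/13}$ and $N^{-12/17}$.
\item The threshold $H=1/2$ is sharp. For $H\in(1/3,1/2)$, every estimator loses a power of $\dim\cS$ against $\widehat b$ (Theorem \ref{thmC}).
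\end{enumerate}

The main new ingredient is a pathwise identity (Lemma \ref{mono}) showing that $-\Phi$ is monotone. Thus the large Lipschitz constant of $\Phi$, which obstructs the contraction argument, damps the noise. The closest precedent for (\ref{pyth}) that we know is in \cite{HN10}: for the Ornstein--Uhlenbeck process with $H\in(1/2,3/4)$, the asymptotic variance of a moment estimator is that of $\widehat b$ divided by $(2H)^2$. Several tools are borrowed. The damped iteration is the classical one for variational inequalities (Lions and Stampacchia \cite{LS67}). Our moment bounds follow the Fourier method of Berman \cite{B73} and Hu et al. \cite{HNX14}. They involve the Sobolev index $1-1/(2H)$, familiar from regularization by noise (Catellier and Gubinelli \cite{CG16}). The bias is handled by Galerkin arguments and Nirenberg's translation method.

Section \ref{s2} contains the pathwise lemmas, which suffice for (\ref{pyth}), and Section \ref{s3} the probabilistic ones. Sections \ref{s4} and \ref{s5} study $\widehat b$ and $\widetilde b$ respectively, and Section \ref{s6} treats $H<1/2$.

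\section{The Skorokhod correction and its monotonicity}\label{s2}
Let $\int_0^TY_t\delta B_t$ be the divergence of $Y$ with respect to $B$, taken conditionally on $X_0$, and let $\delta X_t:=b_0(X_t)dt+\sigma\delta B_t$. Pathwise integrals are given by the chain rule:
\begin{equation}\label{chain}
\int_0^Tw_t\varphi(x_t)dx_t=w_T\overline\varphi(x_T)+\kappa\int_0^Tw_t\overline\varphi(x_t)dt
\quad\text{with}\quad\overline\varphi(y):=\int_{x_0}^y\varphi.
\end{equation}
{\bf Notations:}
\begin{itemize}
\item For a continuous path $x$ and $a,g,\varphi\in C^1(\R)$,
\begin{align*}
F_x(a,\varphi)&:=\int_0^Tw_t(a\varphi)(x_t)dt+\cT_x(a,\varphi)-\int_0^Tw_t\varphi(x_t)dx_t,\\
G^g_{s,t}&:=\int_s^tg'(x_u)du,\qquad\cE_x(g):=\int_0^T(G^g_{s,T})^2ds.
\end{align*}
\item $F_N$, $\cT_N$ and $\cE_N$ are the averages over $x=X^1,\dots,X^N$. So $F_N(a,\varphi)=\langle a-\Phi(a),\varphi\rangle_N$ for $\varphi\in\cS$.
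\item $Z_N(\varphi):=\frac\sigma N\sum_i\int_0^Tw_t\varphi(X^i_t)\delta B^i_t$. So $Z_N(\varphi)=\langle\widehat b-b_0,\varphi\rangle_N$ for $\varphi\in\cS$.
\item $\mu:=\kappa+(2-2H)/T$, and $\fc>0$ is a fixed number.
\item The constants $c,C>0$ may change from line to line. They depend on $H,\sigma,T,\kappa,\fc$ and on the fixed parameters of each statement. They never depend on $N$, $\cS$, $b_0$ or the law of $X_0$.
\end{itemize}

\begin{proposition}\label{conv}
If $\varphi\in C^1(\R)$ has a bounded derivative, then
\[
F_X(b_0,\varphi)=-\sigma\int_0^Tw_t\varphi(X_t)\delta B_t.
\]
In particular, this variable is centered given $X_0$, and $\widehat b=\Phi(b_0)$.
\end{proposition}
\noindent
This is Nualart \cite{N06}, Proposition 5.2.3, combined with $\mathbf D_sX_t=\sigma J^{b_0}_{s,t}\mathbf 1_{s\le t}$, as in \cite{CM21,M1}. The next two lemmas are deterministic.

\begin{lemma}\label{mono}
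Let $x$ be a continuous path, let $a,b\in C^1(\R)$ with $b'\le\mu$, and put $g:=a-b$. Then
\[
\cT_x(a,g)-\cT_x(b,g)\ge0.
\]
If moreover $\|a'\|_\infty\vee\|b'\|_\infty\le\fc$, then $\cT_x(a,g)-\cT_x(b,g)\ge c\,\cE_x(g)$.
\end{lemma}
\begin{proof}
Set $\psi(y):=e^y-1-y\ge0$ and $k(s,t):=\fa w_tJ^b_{s,t}(t-s)^{2H-2}>0$. We have
\[
J^a_{s,t}-J^b_{s,t}=J^b_{s,t}(e^{G^g_{s,t}}-1)
\quad\text{and}\quad
g'(x_t)(e^{G^g_{s,t}}-1)=\partial_t\psi(G^g_{s,t}).
\]
So the difference equals $\int_0^T\int_s^Tk(s,t)\partial_t\psi(G^g_{s,t})dtds$. Integrate by parts in $t$. There is no boundary term at $t=s$, since $\psi(G^g_{s,t})=O((t-s)^2)$. This gives
\begin{align*}
\cT_x(a,g)-\cT_x(b,g)={}&\int_0^T\psi(G^g_{s,T})k(s,T)ds\\
&+\int_0^T\!\!\int_s^T\psi(G^g_{s,t})k(s,t)\Big(\frac{2-2H}{t-s}+\kappa-b'(x_t)\Big)dtds.
\end{align*}
Both integrands are nonnegative because $b'\le\mu$. Under the additional condition, $|G^g_{s,T}|\le2\fc T$, so $\psi(G^g_{s,T})\ge c(G^g_{s,T})^2$. Moreover $k(s,T)\ge c$, and the first term gives the second claim.
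\end{proof}

\begin{lemma}\label{cont}
If $a,b,g\in C^1(\R)$ and $\|a'\|_\infty\vee\|b'\|_\infty\le\fc$, then
\[
|\cT_x(a,g)-\cT_x(b,g)|^2\le C\,\cE_x(g)\int_0^T(a'-b')(x_t)^2dt.
\]
\end{lemma}
\begin{proof}
Let $\rho_t:=(a'-b')(x_t)$, and let $\overline\rho$ be its norm in $\mathbb L^2([0,T])$. Put
\[
\Delta(t,r):=J^a_{t-r,t}-J^b_{t-r,t}\quad\text{and}\quad A_t:=w_t\int_0^t\Delta(t,r)r^{2H-2}dr.
\]
Then $|\Delta(t,r)|\le Cr^{1/2}\overline\rho$ and $|\partial_t\Delta(t,r)|\le C(|\rho_t|+|\rho_{t-r}|+\overline\rho)$. Hence
\[
|\dot A_t|\le C\Big((1+t^{2H-3/2})\overline\rho+|\rho_t|+\int_0^t|\rho_{t-r}|r^{2H-2}dr\Big).
\]
Since $H>1/2$, Young's convolution inequality yields $\int_0^T\dot A_t^2dt\le C\overline\rho^2$. As $A_0=0$,
\[
\cT_x(a,g)-\cT_x(b,g)=\fa\int_0^Tg'(x_t)A_tdt=\fa\int_0^TG^g_{t,T}\dot A_tdt,
\]
and the Cauchy--Schwarz inequality concludes.
\end{proof}

\section{Probabilistic estimates for periodic drifts}\label{s3}
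In this section $H\in(0,1)\setminus\{1/2\}$, and drifts and test functions are $2\pi$-periodic.

\noindent{\bf Notations:}
\begin{itemize}
\item $g[k]$ is the $k$-th Fourier coefficient of $g$, $\langle k\rangle:=1+|k|$, and $\|g\|_s^2:=\sum_{k\in\mathbb Z}\langle k\rangle^{2s}|g[k]|^2$. We write $\|.\|$ and $\langle.,.\rangle$ when $s=0$.
\item $\alpha:=1-1/(2H)$. So $\alpha\in(0,1/2)$ if $H>1/2$, and $\|g'\|_{\alpha-1}\le\|g\|_\alpha$.
\item $|.|_p$ is the norm of $\mathbb L^p(\Omega)$.
\item A periodic $a\in C^1(\R)$ is \emph{admissible} if $\|a\|_\infty\vee\|a'\|_\infty\le\fc$. Throughout this section, $b_0$ is admissible.
\item $\chi:\R_+\to[0,1]$ is smooth, vanishes near $0$ and equals $1$ on $[1,\infty)$. We set $\chi_\tau(t):=\chi(t/\tau)$.
\end{itemize}

\subsection{Changes of drift}
Let $W$ be the Brownian motion in the Volterra representation of $B$, and let $\cQ u:=K_H^{-1}(\int_0^.u_sds)$, where $K_H$ is the associated operator. With constants $c_1,c_2,c_3$ depending only on $H$,
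\[
\cQ u(t)=\begin{cases}
c_1t^{1/2-H}u_t+c_2\int_0^t(t/s)^{H-1/2}(t-s)^{-H-1/2}(u_t-u_s)ds&\text{if }H>1/2,\\[2pt]
c_3\int_0^t(s/t)^{1/2-H}(t-s)^{-H-1/2}u_sds&\text{if }H<1/2.
\end{cases}
\]
Girsanov's theorem (Nualart and Ouknine \cite{NO02}, Theorem 2) reads as follows. If $u$ is adapted, $\cQ u\in\mathbb L^2([0,T])$ and $\xi:=\exp(\int_0^T\cQ u\,dW-\frac12\int_0^T(\cQ u)^2)$ has mean one, then $B-\int_0^.u_sds$ is a fractional Brownian motion under $\xi\PP$.

For a bounded Lipschitz function $v$ on $[0,T]\times\R$, let $P_v$ be the law of the solution $Y$ of $dY_t=v(t,Y_t)dt+\sigma dB_t$ with $Y_0=X_0$. Take $u_t=v(t,X_0+\sigma B_t)/\sigma$. If $H<1/2$, then $\cQ u$ is bounded. If $H>1/2$, then $|u_t-u_s|\le C(1+[B])^H|t-s|^{H/2}$, where $[B]$ is the $1/2$-H\"older seminorm of $B$. So $\int_0^T(\cQ u)^2\le C(1+[B])^{2H}$, which has all exponential moments by Fernique's theorem. This has two consequences.
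\begin{itemize}
\item[(G1)] The laws $P_v$ are equivalent. Their densities with respect to each other have moments of every real order, bounded in terms of the suprema and Lipschitz constants of the drifts.
\item[(G2)] The Kullback--Leibler divergence is ${\rm KL}(P_v,P_{\overline v})=\frac1{2\sigma^2}\E\int_0^T(\cQ u)^2$, where $u_t=(v-\overline v)(t,Y_t)$ and $Y$ has law $P_v$.
\end{itemize}
Since KL dominates the squared Hellinger distance, the Cauchy--Schwarz inequality also gives
\begin{equation}\label{hell}
|\E_P\zeta-\E_{P'}\zeta|^2\le2(\E_P\zeta^2+\E_{P'}\zeta^2){\rm KL}(P,P').
\end{equation}

\begin{lemma}\label{Qb}
Let $H>1/2$ and $\varepsilon,\tau\in(0,1]$. If $|u_t|\le C\varepsilon$ and $|u_t-u_s|_2\le C|t-s|^H$ on $[0,T]$, then $\E\int_0^T(\cQ u)^2\le C\varepsilon^{1/H}$. Moreover, $\int_0^T(\cQ\dot\chi_\tau)^2\le C\tau^{-2H}$.
\end{lemma}
\begin{proof}
Split the integral defining $\cQ u(t)$ at $s=t/2$. Then
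\[
|\cQ u(t)|_2\le C\varepsilon t^{1/2-H}+C\int_0^\infty(\varepsilon\wedge r^H)r^{-H-1/2}dr\le C\varepsilon t^{1/2-H}+C\varepsilon^{1/(2H)},
\]
which proves the first bound. For the second, $\cQ\dot\chi_\tau(t)=\tau^{-H-1/2}\cQ\dot\chi(t/\tau)$. The function $\cQ\dot\chi$ is bounded and is $O(1/t)$ at infinity, so it belongs to $\mathbb L^2(\R_+)$.
\end{proof}

\subsection{Additive functionals}
\begin{lemma}\label{mom}
Let $n\ge1$ and $p\ge1$. For continuous periodic $\psi_1,\dots,\psi_n$ and a bounded, measurable, deterministic function $\rho$,
\[
\Big|\int_{[0,T]^n}\rho(t)\prod_{j=1}^n\psi_j(X_{t_j})dt\Big|_p\le C\|\rho\|_\infty\prod_{j=1}^n\|\psi_j\|_{\alpha-1}.
\]
\end{lemma}
\begin{proof}
By conditioning, (G1) and H\"older's inequality, we may assume that $X=x_0+\sigma B$ and that $p$ is an even integer. By uniform approximation, we may take the $\psi_j$'s to be trigonometric polynomials. After expanding the $p$-th power and ordering the times, it suffices to prove that, for every $n$,
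\begin{equation}\label{ord}
\int_{0<t_1<\dots<t_n<T}\Big|\E\prod_{j=1}^n\psi_j(x_0+\sigma B_{t_j})\Big|dt\le C\prod_{j=1}^n\|\psi_j\|_{\alpha-1}.
\end{equation}
With $t_0:=0$, the local nondeterminism of $B$ (see \cite{B73,HNX14}) says that
\[
{\rm var}\Big(\sum_{j=1}^nl_j(B_{t_j}-B_{t_{j-1}})\Big)\ge c\sum_{j=1}^nl_j^2(t_j-t_{j-1})^{2H}\ ;\quad\forall l\in\R^n,
\]
where $c$ depends on $n$ and $H$. Expand each $\psi_j$ along frequencies $k_j$, put $l_j:=k_j+\dots+k_n$ and $l_{n+1}:=0$, and integrate in time. With $v(l):=\langle l\rangle^{-1/(2H)}$, the left-hand side of (\ref{ord}) is at most
\[
C\sum_{l\in\mathbb Z^n}\prod_{j=1}^nv(l_j)^2|\psi_j[l_j-l_{j+1}]|=C\langle v,A_1\cdots A_n\mathbf 1_{\{0\}}\rangle_{\ell^2(\mathbb Z)},
\]
where $A_j(l,l'):=v(l)|\psi_j[l-l']|v(l')$. Since $1/H>1$, we have $v\in\ell^2(\mathbb Z)$ and $v^2*v^2\le Cv^2$. So the squared Hilbert--Schmidt norm of $A_j$ is
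\[
\sum_k|\psi_j[k]|^2(v^2*v^2)(k)\le C\|\psi_j\|_{\alpha-1}^2,
\]
and (\ref{ord}) follows.
\end{proof}
\noindent
The Fourier coefficients of a product $g\varphi$ are bounded by $\|g\|\|\varphi\|$. Hence, as a special case,
\begin{equation}\label{prod}
\Big|\int_0^T\rho(t)(g\varphi)(X_t)dt\Big|_p\le C\|\rho\|_\infty\|g\|\|\varphi\|.
\end{equation}

\begin{lemma}\label{coer}
For every periodic $g\in C^1(\R)$,
\[
c\|g\|^2\le\E\|g\|_N^2\le C\|g\|^2\quad\text{and}\quad\E\,\cE_X(g)\ge c\|g'\|_{\alpha-1}^2.
\]
In particular, $\E\|g\|_N^2+\E\,\cE_X(g)\ge c\|g\|_\alpha^2$.
\end{lemma}
\begin{proof}
The upper bound follows from (\ref{prod}). For the lower bounds, consider either
\[
V(x)=\int_{T/2}^Tg(x_t)^2dt\ \text{ with }\ \lambda=\|g\|^2,
\quad\text{or}\quad
V(x)=\int_{T/2}^T(G^g_{s,T})^2ds\ \text{ with }\ \lambda=\|g'\|^2_{\alpha-1}.
\]
Let $Y:=\Theta+\sigma B$, where $\Theta$ is uniform on $[0,2\pi]$ and independent of $B$. Then $\E V(Y)\ge c\lambda$. This is clear in the first case. In the second, along $Y$,
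\[
\E(G^g_{s,T})^2=\sum_kk^2|g[k]|^2\int_s^T\!\!\int_s^Te^{-\sigma^2k^2|t-u|^{2H}/2}dtdu,
\]
and the double integral is at least $c\langle k\rangle^{-1/H}$ when $s\le3T/4$. Moreover, $\E[V(Y)^2]\le C\lambda^2$ by Lemma \ref{mom} and (\ref{prod}).

Now condition on $X_0=x_0$. For $y\in[x_0,x_0+2\pi]$, the process $Y^y:=x_0+(y-x_0)\chi_{T/2}+\sigma B$ equals $y+\sigma B$ on $[T/2,T]$. Let $\xi$ be the density of the law of $X$ with respect to that of $Y^y$. Write $V=(V\xi)^{1/3}V^{2/3}\xi^{-1/3}$. By H\"older's inequality and (G1),
\[
\E V(y+\sigma B)\le C(\E V(X))^{1/3}(\E[V(y+\sigma B)^2])^{1/3}.
\]
Averaging over $y$ and using Jensen's inequality, we get $c\lambda\le C(\E V(X))^{1/3}\lambda^{2/3}$. So $\E V(X)\ge c\lambda$.
\end{proof}
\noindent
When $H>1/2$, the derivatives of $a\mapsto\cT_X(a,\varphi)$ are the multilinear forms
\[
M_n^a(g_1,\dots,g_n;\varphi):=\fa\int_0^T\!\!\int_0^tw_t\varphi'(X_t)J^a_{s,t}\prod_{j=1}^nG^{g_j}_{s,t}\,(t-s)^{2H-2}dsdt\ ;\quad n\ge0.
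\]
\begin{lemma}\label{multi}
Let $H>1/2$, and let $a,b$ be admissible. For $n\ge0$ and $p\ge1$,
\begin{equation}\label{Mn}
|M_n^a(g_1,\dots,g_n;\varphi)|_p\le C\|\varphi\|_\alpha\prod_{j=1}^n\|g_j\|_\alpha.
\end{equation}
If the integral is restricted to $s\le\tau$, the bound gains a factor $\tau^{2H-1}$. Moreover,
\begin{equation}\label{Mlip}
|M_1^a(g;\varphi)-M_1^b(g;\varphi)|_p\le C\|a-b\|_\alpha\|g\|_\alpha\|\varphi\|_\alpha
\quad\text{and}\quad|F_X(a,\varphi)|_p\le C\|\varphi\|_\alpha.
\end{equation}
\end{lemma}
\begin{proof}
Write $w_tJ^a_{s,t}=A_t\overline A_s$, with $A_t:=w_tJ^a_{0,t}$ and $\overline A_s:=1/J^a_{0,s}$. Both processes start from $1$, and their derivatives are bounded by a deterministic constant. Insert $A_t=1+\int_0^T\dot A_v\mathbf 1_{v\le t}dv$ and the same formula for $\overline A$. Let $\nu$ be the sum of the Dirac mass at $0$ and Lebesgue's measure on $[0,T]$. Then
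\[
|M_n^a|\le C\iint\Big|\int_{[0,T]^{n+1}}\rho_{v,\overline v}(u,t)\varphi'(X_t)\prod_{j=1}^ng_j'(X_{u_j})dudt\Big|\nu(dv)\nu(d\overline v),
\]
where
\[
\rho_{v,\overline v}(u,t):=\mathbf 1_{v\le t}\int_0^t\mathbf 1_{\overline v\le s}\prod_{j=1}^n\mathbf 1_{[s,t]}(u_j)(t-s)^{2H-2}ds.
\]
This kernel is deterministic and bounded by $T^{2H-1}/(2H-1)$. If $s\le\tau$ is imposed, it is bounded by $\tau^{2H-1}/(2H-1)$. Minkowski's inequality and Lemma \ref{mom} give (\ref{Mn}) and its restricted version.

The first bound in (\ref{Mlip}) follows from
\[
M_1^a(g;\varphi)-M_1^b(g;\varphi)=\int_0^1M_2^{b+\lambda(a-b)}(g,a-b;\varphi)d\lambda.
\]
For the second, the three terms of $F_X(a,\varphi)$ are controlled respectively by (\ref{prod}), by (\ref{Mn}) with $n=0$, and by (\ref{chain}) together with $|\overline\varphi(X_t)|\le C(1+|X_t-X_0|)\|\varphi\|$.
\end{proof}

\subsection{A lower bound for all estimators}
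From now on, an \emph{estimator} $\check b$ is a measurable function of $X^1,\dots,X^N$.
\begin{lemma}\label{ass}
Let $\iota:=2\alpha$ if $H>1/2$, and $\iota:=\alpha$ if $H<1/2$. For every $k\ge1$,
\begin{equation}\label{info}
\E\int_0^T(\cQ\cos(kX))^2\le Ck^\iota.
\end{equation}
Let $\varepsilon>0$ be smaller than a suitable constant. Let $\mathcal B$ be the set of functions
\[
\Big(\frac{\varepsilon}{Nm^\iota}\Big)^{1/2}\sum_{m/2<k\le m}\omega_k\cos(k\,\cdot)\ ;\quad\omega_k\in\{0,1\},
\]
and assume that they are admissible. Then, for every estimator $\check b$,
\[
\max_{b_0\in\mathcal B}\PP\Big(\|\check b-b_0\|^2\ge\frac{\varepsilon m^{1-\iota}}{128N}\Big)\ge\frac18.
\]
\end{lemma}
\begin{proof}
If $H>1/2$, apply Lemma \ref{Qb} to $u=\cos(kX)/k$. If $H<1/2$, split the integral defining $\cQ$ at $t-s=\tau:=k^{-1/(2H)}$. By Lemma \ref{mom},
\[
|\cQ\cos(kX)(t)|_2\le C(\tau^{1/2-H}+\tau^{-1/2-H}k^{-1/(2H)})\le Ck^{\alpha/2}.
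\]
This proves (\ref{info}). The cube $\mathcal B$ has dimension $d\ge m/2$. By (G2), the laws of the sample under two neighboring vertices have divergence at most $C\varepsilon$. So their total variation distance is at most $1/2$. Let $\check\omega$ be a vertex nearest to $\check b$. By Assouad's lemma (Tsybakov \cite{T09}, Theorem 2.12), under some vertex $\omega$, the Hamming distance between $\check\omega$ and $\omega$ has mean at least $d/4$. This distance is at most $d$, so it is at least $d/8$ with probability at least $1/8$. Finally, $\|\check b-b_0\|$ is at least half the $\|.\|$-distance between the two vertices.
\end{proof}

\section{A lower bound on the $\mathbb L^2$-error of the auxiliary estimator}\label{s4}
Let $\cS_m$ be the space of trigonometric polynomials of degree at most $m\ge1$, and let $\cK_m$ be the set of its admissible elements. The corresponding estimators are denoted by $\widehat b_m$ and $\widetilde b_m$. Fix $\beta>3/2$ and $R>0$, and consider
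\[
\Sigma:=\{b\text{ periodic}:\|b\|_\beta\le R\},\quad\text{with}\quad\fc>R\Big(\sum_k\langle k\rangle^{2-2\beta}\Big)^{1/2}.
\]
The elements of $\Sigma$ are then admissible, with a uniform margin.

\begin{theorem}\label{thmO}
Let $H>1/2$ and $\kappa\ge0$. If $b_0\in\Sigma$ and $b_0'\le\mu$, then
\[
\E\|\widehat b_m-b_0\|^2\ge c\,\frac{(m\wedge N)^{3-1/H}}N\ ;\quad\forall m,N\ge1.
\]
Consequently,
\[
\inf_{m\ge1}\sup_{b_0\in\Sigma}\E\|\widehat b_m-b_0\|^2\ge cN^{-\frac{2\beta}{2\beta+3-1/H}}.
\]
\end{theorem}
\begin{proof}
{\bf Step 1 (variance of one Skorokhod integral).} Let $\varphi_k:=\sqrt2\cos(k\,\cdot)$ with $k\ge1$. By (\ref{chain}), $\zeta:=F_X(b_0,\varphi_k)$ is a bounded functional of the path. For small $\varepsilon\ge0$, let $\E_\varepsilon$ be the expectation when the drift is $b_\varepsilon:=b_0+\varepsilon\varphi_k$. Proposition \ref{conv} gives $\E_0\zeta=0$ and $\E_\varepsilon F_X(b_\varepsilon,\varphi_k)=0$. By Lemmas \ref{mono} and \ref{coer},
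\[
\E_0\zeta-\E_\varepsilon\zeta=\E_\varepsilon[F_X(b_\varepsilon,\varphi_k)-F_X(b_0,\varphi_k)]\ge c\varepsilon k^{2\alpha}.
\]
By (\ref{hell}), (G2) and (\ref{info}), the square of the left-hand side is at most $C\varepsilon^2k^{2\alpha}(\E_0\zeta^2+\E_\varepsilon\zeta^2)$. Letting $\varepsilon\to0$ gives $\E_0\zeta^2\ge ck^{2\alpha}$. Together with (\ref{Mlip}), this yields
\[
|Z_N(\varphi_k)|_2\ge ck^\alpha N^{-1/2}\quad\text{and}\quad|Z_N(\varphi_k)|_4\le Ck^\alpha N^{-1/2}.
\]
Put $n:=m\wedge N$ and $z:=\sum_{k=1}^nZ_N(\varphi_k)\varphi_k$. By H\"older's and Minkowski's inequalities,
\begin{equation}\label{zlow}
(\E\|z\|)^2\ge\frac{(\E\|z\|^2)^3}{\E\|z\|^4}\ge c\,\frac{n^{1+2\alpha}}N.
\end{equation}
{\bf Step 2 (the Gram matrix).} Write $\langle u,v\rangle_N=\int uv\,d\nu_N$, where $\nu_N$ is a random measure on the circle. By (\ref{prod}), $\E\nu_N$ has a bounded density. By Lemma \ref{mom}, the $k$-th Fourier coefficient of $\nu_N$ has variance at most $C\langle k\rangle^{-1/H}/N$. So $\nu_N-\E\nu_N$ has a density $\ell$ such that $\E\|\ell\|^2\le C/N$. Since $\|z\|_\infty\le\sqrt{2n}\|z\|$,
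\[
\|z\|^2=Z_N(z)=\langle\widehat b_m-b_0,z\rangle_N\le C(1+\sqrt n\|\ell\|)\|\widehat b_m-b_0\|\|z\|.
\]
As $n\le N$, it follows that $(\E\|z\|)^2\le C\E\|\widehat b_m-b_0\|^2$. With (\ref{zlow}) and $1+2\alpha=3-1/H$, this proves the first claim.

For the second, apply the first claim to $b_0=0$. Note also that $\Sigma$ contains $cm^{-\beta}\varphi_{m+1}$, which is orthogonal to $\cS_m$. So the worst-case risk is at least $c(m^{-2\beta}+(m\wedge N)^{3-1/H}/N)$, and it remains to minimize over $m$.
\end{proof}

\section{The fixed point estimator: well-posedness and error bounds}\label{s5}
Throughout this section, $H>1/2$.

\subsection{Pathwise comparison with the auxiliary estimator}
No periodicity is assumed in this subsection, and $\cS$ is any space as in the introduction.
\begin{assumption}\label{AK}
The set $\cK\subset\cS$ is nonempty, closed and convex. Every $a\in\cK$ satisfies $\|a'\|_\infty\le\fc$ and $a'\le\mu$.
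\end{assumption}
\begin{example}
Whatever the horizon $T$, Assumption \ref{AK} holds in the following cases:
\begin{enumerate}
\item $\kappa=0$ and $\cK=\{a\in\cS:-\fc\le a'\le0\}$.
\item $\kappa=\fc$ and $\cK=\{a\in\cS:\|a'\|_\infty\le\fc\}$.
\end{enumerate}
\end{example}

\begin{theorem}\label{thmA}
Under Assumption \ref{AK}, the following holds for every $N\ge1$, every $T>0$ and every sample for which $\|.\|_N$ is a norm on $\cS$.
\begin{enumerate}
\item Equation (\ref{fp}) has a unique solution $\widetilde b$. Set
\[
\Lambda:=\fa e^{\fc T}T^{2H+1}\sup_{\varphi\in\cS\setminus\{0\}}\frac{\|\varphi'\|_\infty^2}{\|\varphi\|_N^2}
\quad\text{and}\quad\lambda:=\frac1{1+\Lambda^2}.
\]
For any $a_0\in\cK$, the sequence $a_{n+1}:={\rm p}_{\cK}((1-\lambda)a_n+\lambda\Phi(a_n))$ satisfies $\|a_n-\widetilde b\|_N^2\le(1-\lambda)^n\|a_0-\widetilde b\|_N^2$.
\item If $\|b_0'\|_\infty\le\fc$, then for every $a\in\cK$,
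\[
\|\widetilde b-a\|_N^2+\|\widetilde b-\widehat b\|_N^2\le\|\widehat b-a\|_N^2+C\|a'-b_0'\|_N^2.
\]
In particular, (\ref{pyth}) holds when $b_0\in\cK$, and in all cases
\[
\|\widetilde b-b_0\|_N\le\|\widehat b-b_0\|_N+\inf_{a\in\cK}\{2\|a-b_0\|_N+C\|a'-b_0'\|_N\}.
\]
\item Without any projection, $\Phi$ has at least one fixed point in $\cS$. If $b_0\in\cS$ and $b_0'\le\mu$, then each such fixed point satisfies (\ref{pyth}).
\end{enumerate}
\end{theorem}
\begin{proof}
For $a,b\in C^1(\R)$ and $\varphi\in\cS$,
\begin{equation}\label{diff}
\langle\Phi(b)-\Phi(a),\varphi\rangle_N=\cT_N(a,\varphi)-\cT_N(b,\varphi).
\end{equation}
(1) Let $a,b\in\cK$. The right-hand side of (\ref{diff}) is bounded by $\fa e^{\fc T}T^{2H+1}\|a'-b'\|_\infty\|\varphi'\|_\infty$, so $\Phi$ is $\Lambda$-Lipschitz on $\cK$. By Lemma \ref{mono}, $\langle\Phi(a)-\Phi(b),a-b\rangle_N\le0$. Therefore
\[
\|(1-\lambda)(a-b)+\lambda(\Phi(a)-\Phi(b))\|_N^2\le((1-\lambda)^2+\lambda^2\Lambda^2)\|a-b\|_N^2=(1-\lambda)\|a-b\|_N^2.
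\]
Since ${\rm p}_{\cK}$ is $1$-Lipschitz, the iterated map is a contraction of $\cK$. By the characterization of projections, its fixed points are the $\widetilde b\in\cK$ such that
\begin{equation}\label{VI}
\langle\Phi(\widetilde b)-\widetilde b,\widetilde b-a\rangle_N\ge0\ ;\quad\forall a\in\cK.
\end{equation}
The same condition characterizes the solutions of (\ref{fp}).

(2) Put $g:=\widetilde b-a$. By (\ref{VI}), (\ref{diff}) and Lemmas \ref{mono} and \ref{cont},
\begin{align*}
\langle\widehat b-\widetilde b,g\rangle_N&\ge\langle\Phi(b_0)-\Phi(\widetilde b),g\rangle_N\\
&=[\cT_N(\widetilde b,g)-\cT_N(a,g)]+[\cT_N(a,g)-\cT_N(b_0,g)]\\
&\ge c\,\cE_N(g)-C\cE_N(g)^{1/2}\|a'-b_0'\|_N\ge-C\|a'-b_0'\|_N^2.
\end{align*}
Insert this in $\|\widehat b-a\|_N^2=\|\widehat b-\widetilde b\|_N^2+\|g\|_N^2+2\langle\widehat b-\widetilde b,g\rangle_N$. The last claim follows by the triangle inequality.

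(3) Lemma \ref{mono} with $b=0$ gives $\langle a-\Phi(a),a\rangle_N\ge\|a\|_N^2-\|\Phi(0)\|_N\|a\|_N$ on $\cS$. This is positive on a large sphere, so $a\mapsto a-\Phi(a)$ has a zero by Brouwer's theorem. If $\overline b$ is such a zero, Lemma \ref{mono} with $b=b_0$ gives
\[
\langle\widehat b-\overline b,\overline b-b_0\rangle_N=\langle\Phi(b_0)-\Phi(\overline b),\overline b-b_0\rangle_N\ge0,
\]
which is (\ref{pyth}) for $\overline b$.
\end{proof}

\subsection{The optimal rate}
We return to the setting of Section \ref{s4}, and choose $\kappa$ such that $\mu\ge\fc$. Then $\cK_m$ fulfills Assumption \ref{AK}.

\begin{theorem}\label{thmB}
Let $0<\gamma<H/(2H+1)$. For every $m\le N^\gamma$,
\[
\sup_{b_0\in\Sigma}\E\|\widetilde b_m-b_0\|^2\le C\Big(m^{-2\beta}+\frac{m^{1/H-1}}N\Big).
\]
If moreover $m$ exceeds a constant $m_0$, then $\widetilde b_m=\Phi(\widetilde b_m)$ with probability at least $1-C/N$. For $m=\lfloor N^{1/(2\beta-1+1/H)}\rfloor$,
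\[
cN^{-\frac{2\beta}{2\beta-1+1/H}}\le\inf_{\check b}\sup_{b_0\in\Sigma}\E\|\check b-b_0\|^2\le\sup_{b_0\in\Sigma}\E\|\widetilde b_m-b_0\|^2\le CN^{-\frac{2\beta}{2\beta-1+1/H}}.
\]
\end{theorem}
\noindent
The proof linearizes the fixed point equation. Fix $b_0\in\Sigma$. Let $b_m\in\Sigma$ be its orthogonal projection on $\cS_m$, and let $r:=b_0-b_m$. Then $\|r\|\le Cm^{-\beta}$ and $\|r\|_\alpha\le Cm^{\alpha-\beta}$. Define
\[
L(g,\varphi):=\E\langle g,\varphi\rangle_N+\E M_1^{b_0}(g;\varphi).
\]
Applying Lemma \ref{mono} to $a=b_0+\varepsilon g$ and letting $\varepsilon\to0$ gives $M_1^{b_0}(g;g)\ge c\,\cE_X(g)$. So, by Lemmas \ref{coer} and \ref{multi},
\begin{equation}\label{LM}
L(g,g)\ge c\|g\|_\alpha^2\quad\text{and}\quad|L(g,\varphi)|\le C\|g\|_\alpha\|\varphi\|_\alpha.
\end{equation}
Extend $L$ by continuity to all periodic functions with $\|g\|_\alpha<\infty$. For a linear form $\Gamma$ on $\cS_m$, let $\|\Gamma\|_*$ be its norm with respect to $\|.\|_\alpha$. Let $L_m^{-1}\Gamma$ be the unique $g\in\cS_m$ such that $L(g,.)=\Gamma$ on $\cS_m$. By (\ref{LM}), $\|L_m^{-1}\Gamma\|_\alpha\le C\|\Gamma\|_*$. Hence the Galerkin projection $\Pi u:=L_m^{-1}L(u,.)$ is bounded for $\|.\|_\alpha$, uniformly in $m$. This only gives $\|\Pi r\|\le Cm^{\alpha-\beta}$, and the next lemma removes the factor $m^\alpha$.

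\begin{lemma}\label{bias}
We have $\|\Pi r\|\le Cm^{-\beta}$.
\end{lemma}
\begin{proof}
Let $U_hg:=g(\cdot+h)$ and $L_h(g,\varphi):=L(U_hg,U_h\varphi)$.

\noindent{\bf Step 1.} We show that
\begin{equation}\label{transl}
|L_h(g,\varphi)-L(g,\varphi)|\le C|h|^\alpha\|g\|_\alpha\|\varphi\|_\alpha.
\end{equation}
By (\ref{LM}), we may assume that $0<|h|\le1$, and that $g,\varphi$ are smooth with $\|g\|_\alpha=\|\varphi\|_\alpha=1$.

In the sum $(g\varphi)[k]=\sum_lg[l]\varphi[k-l]$, one of the two frequencies has modulus at least $|k|/2$. So $|(g\varphi)[k]|\le C\langle k\rangle^{-\alpha}$. Since $|e^{ikh}-1|\le2|kh|^\alpha$, we get $\|U_h(g\varphi)-g\varphi\|_{\alpha-1}\le C|h|^\alpha$. By Lemma \ref{mom}, the first term of $L$ satisfies (\ref{transl}).

For the second term, $\|U_hb_0-b_0\|_\alpha\le C|h|^\alpha$. By (\ref{Mlip}), we may thus replace $M_1^{b_0}(U_hg;U_h\varphi)$ by $M_1^{U_hb_0}(U_hg;U_h\varphi)$. The latter is the functional $M_1^{b_0}(g;\varphi)$ evaluated on the path $X+h$. This path solves (\ref{sde}) with the admissible drift $U_{-h}b_0$, so Lemma \ref{multi} applies to it.

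Put $\tau:=|h|^{1/(2H)}\ge|h|$. On both $X$ and $X+h$, the part $s\le\tau$ of the functional has $\mathbb L^2$-norm at most $C\tau^{2H-1}=C|h|^\alpha$. The remaining part $\zeta$ is bounded in $\mathbb L^2$, and depends only on the path after time $\tau$. So $\zeta(X+h)=\zeta(Y)$, where $Y:=X+h\chi_\tau$. The law of $Y$ is $P_v$, with $v(t,y)=b_0(y-h\chi_\tau(t))+h\dot\chi_\tau(t)$, and
\[
v(t,Y_t)-b_0(Y_t)=[b_0(X_t)-b_0(X_t+h\chi_\tau(t))]+h\dot\chi_\tau(t).
\]
Since $|h\dot\chi_\tau|\le C$, the bracket fulfills the conditions of Lemma \ref{Qb} with $\varepsilon=|h|$. Hence, by (G2),
\[
{\rm KL}(P_v,P_{b_0})\le C(|h|^{1/H}+h^2\tau^{-2H})\le C|h|.
\]
By (\ref{hell}), $|\E\zeta(Y)-\E\zeta(X)|\le C|h|^{1/2}\le C|h|^\alpha$. This proves (\ref{transl}).

\noindent{\bf Step 2.} Since $U_h\cS_m=\cS_m$, the operator $\Pi_h:=U_{-h}\Pi U_h$ is the Galerkin projection for $L_h$. So, for $\varphi\in\cS_m$,
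\[
L(\Pi_hu-\Pi u,\varphi)=(L-L_h)(\Pi_hu-u,\varphi).
\]
By (\ref{LM}) and (\ref{transl}), $\|\Pi_hu-\Pi u\|_\alpha\le C|h|^\alpha\|u\|_\alpha$. Take a real Schwartz function $\theta$ of integral one whose Fourier transform is supported in $[-1/2,1/2]$. Put $\overline\Pi:=\int_{\R}m\theta(mh)\Pi_hdh$. Then
\[
\|\overline\Pi r-\Pi r\|_\alpha\le Cm^{-\alpha}\|r\|_\alpha.
\]
In the Fourier basis, the $(l,k)$ entry of $\Pi_h$ is that of $\Pi$ multiplied by $e^{i(k-l)h}$. So the $(l,k)$ entry of $\overline\Pi$ vanishes when $|k-l|>m/2$. As $r$ has only frequencies $|k|>m$, the function $\overline\Pi r$ has only frequencies $|l|>m/2$. Therefore
\[
\|\Pi r\|\le Cm^{-\alpha}\|\overline\Pi r\|_\alpha+\|\overline\Pi r-\Pi r\|_\alpha\le Cm^{-\alpha}\|r\|_\alpha\le Cm^{-\beta}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmB}]
Since $\|\widetilde b_m-b_0\|\le2\fc$, we may assume in the upper bound that $m\ge m_0$, where $m_0$ is a large constant. Note that $H/(2H+1)=1/(4-2\alpha)$. Choose $\eta>0$ such that
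\[
2\eta\le\beta-3/2\quad\text{and}\quad\gamma(4-2\alpha+4\eta)<1.
\]
Put $\varrho:=m^{\alpha-3/2-\eta}$ and $n_0:=\lceil4/\eta\rceil$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{bern}
\|g\|_\infty\vee\|g'\|_\infty\le Cm^{3/2-\alpha}\|g\|_\alpha\ ;\quad\forall g\in\cS_m.
\end{equation}
The right-hand side is at most $Cm^{-\eta}$ when $\|g\|_\alpha\le\varrho$.

\noindent{\bf Step 1 (expansion around $b_m$).} Let $\overline M_n$ be the average of $M_n^{b_m}$ over the $N$ paths. On $\cS_m$, define the multilinear forms
\[
\Gamma_0:=F_N(b_m,.),\qquad\Gamma_1:=\langle.,.\rangle_N+\overline M_1,\qquad\Gamma_n:=\overline M_n/n!\quad(n\ge2).
\]
For $g,\varphi\in\cS_m$ with $\|g\|_\alpha\le\varrho$, Taylor's formula for $\exp(G^g_{s,t})$ and (\ref{bern}) give
\begin{equation}\label{taylor}
\Big|F_N(b_m+g,\varphi)-\sum_{n=0}^{n_0}\Gamma_n(g,\dots,g;\varphi)\Big|\le C\|\varphi'\|_\infty\|g'\|_\infty^{n_0+1}\le\frac Cm\|g\|_\alpha\|\varphi\|_\alpha.
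\end{equation}
Equip $\cS_m$ with the norm $\|.\|_\alpha$. By Lemma \ref{multi} and (\ref{prod}), each $\E\Gamma_n$ has norm at most $C$, and $\E\Gamma_1-L$ has norm at most $C\|r\|_\alpha$. Since $\E F_X(b_0,\varphi)=0$,
\[
\E\Gamma_0(\varphi)=-\E\langle r,\varphi\rangle_N-\int_0^1\E M_1^{b_0-\lambda r}(r;\varphi)d\lambda.
\]
Hence
\begin{equation}\label{mean}
\|\E\Gamma_0\|_*\le Cm^{\alpha-\beta}\le Cm^{-\eta}\varrho
\quad\text{and}\quad
\|\E\Gamma_0+L(r,.)\|_*\le C\|r\|_\alpha^2\le Cm^{-\beta}.
\end{equation}
Let $\Xi_n$ be the Hilbert--Schmidt norm of $\Gamma_n-\E\Gamma_n$. In an orthonormal basis, this form has $(2m+1)^{n+1}$ entries. Each entry is an average of $N$ independent centered variables with bounded moments of every order. By the Marcinkiewicz--Zygmund and Minkowski inequalities, $|\Xi_n|_p\le Cm^{(n+1)/2}N^{-1/2}$ for every $p\ge2$. Consider the event
\[
\Omega_m:=\{\Xi_n\le m^{n/2-\eta}\varrho\ \text{ for }0\le n\le n_0\}.
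\]
By Markov's inequality with $p$ large enough,
\[
\PP(\Omega_m^c)\le C(m^{4-2\alpha+4\eta}/N)^{p/2}\le C/N.
\]
{\bf Step 2 (location of the fixed point).} We work on $\Omega_m$. Put
\[
\mathcal R(g):=F_N(b_m+g,.)-\Gamma_0-L(g,.).
\]
Since $m^{1/2}\varrho\le m^{-1/2}$, Step 1 shows that, for $\|g\|_\alpha\le\varrho$,
\[
\|\mathcal R(g)\|_*\le C\Big(\|r\|_\alpha+\varrho+\sum_{n=1}^{n_0}(m^{1/2}\varrho)^n+\frac1m\Big)\|g\|_\alpha\le Cm^{-1/2}\|g\|_\alpha.
\]
Moreover, $\|\Gamma_0\|_*\le Cm^{-\eta}\varrho$. So, for $m\ge m_0$, the continuous map $g\mapsto-L_m^{-1}(\Gamma_0+\mathcal R(g))$ sends the ball $\{g\in\cS_m:\|g\|_\alpha\le\varrho\}$ into itself. By Brouwer's theorem it has a fixed point $g$, and then $F_N(b_m+g,.)=0$ on $\cS_m$. In other words, $\Phi(b_m+g)=b_m+g$. By (\ref{bern}) and the choice of $\fc$, we have $b_m+g\in\cK_m$ for $m\ge m_0$. The uniqueness in Theorem \ref{thmA} now gives $\widetilde b_m=b_m+g$, and so $\widetilde b_m=\Phi(\widetilde b_m)$ on $\Omega_m$.

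The equation for $g$ yields $\|g\|_\alpha\le C\|\Gamma_0\|_*+\|g\|_\alpha/2$ for $m\ge m_0$. Thus $\|\mathcal R(g)\|_*\le Cm^{-1/2}\|\Gamma_0\|_*$, and on $\Omega_m$,
\begin{equation}\label{dec}
\|\widetilde b_m-b_0\|\le\|r\|+\|L_m^{-1}\E\Gamma_0\|+\|L_m^{-1}(\Gamma_0-\E\Gamma_0)\|+Cm^{-1/2}\|\Gamma_0\|_*.
\end{equation}
{\bf Step 3 (bias and variance).} By (\ref{mean}) and Lemma \ref{bias}, the first two terms in (\ref{dec}) are at most $Cm^{-\beta}$. The second moment of the last term is at most
\[
\frac Cm\Big(m^{2\alpha-2\beta}+\frac mN\Big)\le C\Big(m^{-2\beta}+\frac1N\Big).
\]
For the third term, let $(e_j)$ be the real trigonometric basis of $\cS_m$, orthonormal for $\|.\|$. Define $v_j\in\cS_m$ by $L(u,v_j)=\langle u,e_j\rangle$ for every $u\in\cS_m$. Taking $u=v_j$ and using (\ref{LM}) gives $\|v_j\|_\alpha\le C\|e_j\|_{-\alpha}$. For every linear form $\Gamma$, we have $\langle L_m^{-1}\Gamma,e_j\rangle=\Gamma(v_j)$. So, by (\ref{Mlip}),
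\[
\E\|L_m^{-1}(\Gamma_0-\E\Gamma_0)\|^2=\frac1N\sum_j{\rm var}(F_X(b_m,v_j))\le\frac CN\sum_{|k|\le m}\langle k\rangle^{-2\alpha}\le C\frac{m^{1-2\alpha}}N.
\]
The event $\Omega_m^c$ contributes at most $C/N$ to the risk. Since $1-2\alpha=1/H-1$, the upper bound is proved.

\noindent{\bf Step 4 (optimality).} As $\beta>3/2$, the value $\gamma=1/(2\beta-1+1/H)$ is allowed, and $m=\lfloor N^\gamma\rfloor$ gives the announced rate. For this $m$, the elements $b$ of the set $\mathcal B$ of Lemma \ref{ass} satisfy $\|b\|_\beta^2\le C\varepsilon m^{2\beta+1-2\alpha}/N\le C\varepsilon$. So $\mathcal B\subset\Sigma$ for $\varepsilon$ small enough, and the minimax risk is at least $cm^{1-2\alpha}/N$.
\end{proof}

\section{The case $H<1/2$}\label{s6}
Let $H\in(1/3,1/2)$ and $\kappa=0$, and let $b_0$ and $\varphi$ be trigonometric polynomials. The conversion formula of Song and Tindel \cite{ST22}, Theorem 3.1, made explicit as in \cite{ACM}, Propositions 2.3 and 2.5, reads
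\begin{equation}\label{rough}
\sigma\int_0^T\varphi(X_t)\delta B_t=\int_{X_0}^{X_T}\varphi-\int_0^T(\varphi b_0)(X_t)dt-\sigma^2\int_0^T\varphi'(X_t)D_tdt,
\end{equation}
where
\[
D_t:=Ht^{2H-1}+H(2H-1)\int_0^t(J^{b_0}_{t-s,t}-1)s^{2H-2}ds.
\]
Now $\fa<0$, so the sign in Lemma \ref{mono} is lost. The next theorem shows that no other construction can restore (\ref{pyth}).

\begin{theorem}\label{thmC}
There is a constant $c>0$ with the following property. For every $m\ge1$, every $N$ large enough (depending on $m$) and every $\cS_m$-valued estimator $\check b$,
\[
\sup_{b_0\in\cK_m}\PP\big(\|\check b-b_0\|_N^2>c\,m^{\frac1{2H}-1}\|\widehat b_m-b_0\|_N^2\big)\ge\frac1{10}.
\]
\end{theorem}
\begin{proof}
{\bf Step 1.} Let $b_0\in\cK_m$, and let $\varphi$ be $\cos(k\,\cdot)$ or $\sin(k\,\cdot)$ with $k\ge1$. Put $\tau:=k^{-1/(2H)}$ and
\[
D^\tau_t:=\Big(H\tau^{2H-1}+H(2H-1)\int_\tau^tJ^{b_0}_{t-s,t}s^{2H-2}ds\Big)\mathbf 1_{t\ge\tau}.
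\]
Since $|J^{b_0}_{t-s,t}-1|\le Cs$, we have $|D_t-D_t^\tau|\le C\tau^{2H}$ for $t\ge\tau$, and $|D_t|\le Ct^{2H-1}$ for all $t$. So $\int_0^T|D_t-D^\tau_t|dt\le C\tau^{2H}$.

The process $D^\tau$ jumps by $H\tau^{2H-1}$ at time $\tau$. Afterwards, its derivative is bounded by $C(t^{2H-2}+\tau^{2H-1})$. Thus $|dD^\tau|$ is dominated by a deterministic measure of mass $C\tau^{2H-1}$. Moreover $\int_0^T\varphi'(X_t)D^\tau_tdt=\int_{[0,T]}G^\varphi_{t,T}dD^\tau_t$. By Lemma \ref{mom},
\[
\Big|\int_0^T\varphi'(X_t)D_tdt\Big|_2\le C(k\tau^{2H}+\tau^{2H-1}k^\alpha)\le C.
\]
The other two terms on the right-hand side of (\ref{rough}) are bounded, and for $\varphi=1$ the left-hand side is $\sigma B_T$. Since Skorokhod integrals are centered, $\E\sum_jZ_N(e_j)^2\le Cm/N$, where $(e_j)$ is the orthonormal trigonometric basis of $\cS_m$.

\noindent{\bf Step 2.} The entries of the Gram matrix of $(e_j)$ are averages of bounded independent variables. By Lemma \ref{coer} and Chebyshev's inequality, for $N$ large enough, the event
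\[
\{\|u\|_N^2\ge c\|u\|^2\ \text{ for all }u\in\cS_m\}
\]
has probability at least $0.99$, uniformly in $b_0\in\cK_m$. Here $c$ does not depend on $m$. On this event, the identity $\|\widehat b_m-b_0\|_N^2=Z_N(\widehat b_m-b_0)$ gives $\|\widehat b_m-b_0\|_N^2\le C\sum_jZ_N(e_j)^2$. By Step 1 and Markov's inequality, the last sum is at most $Cm/N$ with probability at least $0.99$.

For $N$ large enough, the set $\mathcal B$ of Lemma \ref{ass} is contained in $\cK_m$. So, for some $b_0\in\mathcal B$, with probability at least $1/8-0.02>1/10$,
\[
\|\check b-b_0\|_N^2\ge c\,\frac{m^{1-\alpha}}N\quad\text{and}\quad\|\widehat b_m-b_0\|_N^2\le C\frac mN.
\]
Since $-\alpha=1/(2H)-1$, the result follows.
\end{proof}

\noindent{\bf Remarks:}
\begin{itemize}
\item Let $H>1/2$ and $\varphi=\cos(m\,\cdot)$. By the law of large numbers and (\ref{LM}), as $N\to\infty$,
\[
\frac{\langle D\Phi(b_0)\varphi,\varphi\rangle_N}{\|\varphi\|_N^2}\longrightarrow1-\frac{L(\varphi,\varphi)}{\E\|\varphi\|_N^2}\le1-cm^{2-1/H}.
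\]
So, for fixed $T$ and large $m$, the map $\Phi$ is not a contraction. The same factor $m^{2-1/H}$, squared, is the ratio of the variance terms in Theorems \ref{thmO} and \ref{thmB}.
\item The proof of Theorem \ref{thmA} is deterministic. It therefore covers dependent copies, and also one long path with a nonincreasing drift and $\kappa=0$. When $b_0\in\cK$, every almost sure bound, moment bound or deviation bound on $\|\widehat b-b_0\|_N$ holds unchanged for $\|\widetilde b-b_0\|_N$.
\item The independence of $X_0$ and $B$ is needed in Proposition \ref{conv}. The July 2023 version of \cite{M2} applies that formula to the stationary solution, whose initial value depends on the past of the noise. Past and future increments are correlated, and the formula then fails. Indeed, take $\kappa=0$ and $\varphi$ smooth with compact support. Stationarity makes the pathwise integral centered, and $|\cT_X(b_0,\varphi)|=O(T^{2H})$ as $T\to0$. The formula would give $\E(\varphi b_0)(X_0)=O(T^{2H-1})$, and hence $b_0(X_0)=0$ almost surely. We have used the fixed point idea of \cite{M2}, but none of its risk bounds.
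\item The sharp rates are proved only for periodic drifts with $\beta>3/2$, and the choice of $m$ uses $\beta$. We do not claim that the exponent in Theorem \ref{thmC} is optimal.
\end{itemize}

\end{document}
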